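# Task-Specific Data Selection with Optimal Robustness to Near-Duplicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Data selected for finetuning should resemble the target task, should be diverse, and should not depend on how often the repository repeats itself. TSDS (Liu, Karbasi and Rekatsinas, 2024) pursues these goals with optimal transport and kernel density estimation, but its robustness is supported only by experiments. We show that the three goals can be met together in every metric space, and we determine the best possible robustness up to a constant factor.

Suppose that diversity is measured at radius $h$ and that the repository contains $n$ distinct examples at that radius. Our algorithm is nearly as well aligned as the best diverse selection, and nearly as diverse. If an adversary replaces every example by any number of $\varepsilon$-near-duplicates, only an $O(\frac{\varepsilon}{h}\log n)$ fraction of the selected mass moves farther than $4h$. The bound involves neither the number of duplicates nor the dimension. No selection rule improves the rate, and the distance $4h$ cannot be replaced by $h/4$. The algorithm is a Sinkhorn-type iteration in which sums over candidates are replaced by packing linear programs.

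## 1 Introduction

A foundation model is usually adapted to a task by finetuning it on a small part of a large repository. Task-specific data selection chooses that part with the help of a few query examples [1, 2, 3]. Repositories collected from the web contain many near-duplicates [6], and a method that treats them as separate examples spends its budget on repeated content.

Liu, Karbasi and Rekatsinas [1] put this difficulty at the center of data selection. Their framework, TSDS, transports probability from the queries to the candidates and discounts each candidate by its kernel density. In their experiments it withstands thousandfold duplication. This leaves open whether a selection method can be guaranteed to withstand duplication, and what the guarantee costs in quality. We study the question through three requirements.

(**Alignment**) The selected distribution should be almost as close to the queries, in transport cost, as the best diverse distribution on the repository.

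(**Diversity**) For a budget of $B$ examples, no ball of radius $h$ around a candidate should receive much more than $1/B$ of the probability. This must hold for the combined selection, even when many queries prefer the same candidates.

(**Robustness**) Adding, removing or moving near-duplicates should have little effect on the selection, however many there are.

These requirements compete. Alignment and diversity force the selection to respond to the distances between examples, and near-duplicates let an adversary alter those distances. TSDS itself does not meet the third requirement: exact copies of one example can move almost all of its probability (Proposition 5.3).

Our contributions: 1) We give an algorithm that meets all three requirements in every metric space (Theorem 4.1). 2) We prove that its robustness is optimal among all selection rules, including rules that ignore the queries and diversity (Theorem 5.1, Corollary 4.2). 3) We show that diversity forces the same logarithmic loss in Euclidean space, even if only arbitrarily long movements count as changes (Theorem 5.2).

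## 2 Background and Overview

We first fix notation, then state the problem and outline the method.

### 2.1 Background

**Notation.** Examples lie in a metric space $(Z,f)$, and $\mathrm{Ball}(z,t)$ is the closed ball of radius $t$. Measures on finite sets are identified with nonnegative vectors. We write $\langle a,w\rangle=\sum_x a(x)w(x)$, and $aw$ is the pointwise product. The image of a measure $w$ under a map $\sigma$ is $\sigma_\#w$. Inequalities between vectors are coordinatewise.

**Transport and Drift.** Let $W(p,p')$ be the minimum of $\mathbb E f(X,X')$ over couplings of $X\sim p$ and $X'\sim p'$. The *drift at resolution $r$* is the minimum, over the same couplings, of the probability of a long move:
$$\mathrm{drift}_r(p,p')=\min \Pr[f(X,X')>r].$$
If a loss takes values in $[0,1]$ and is $L$-Lipschitz in the example, its means under $p$ and $p'$ differ by at most $\mathrm{drift}_r(p,p')+Lr$. Both $W$ and the drift are jointly convex.

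### 2.2 Robust Data Selection Problem Statement

We are given queries $q_1,\dots,q_M$ with empirical distribution $\mu_Q$, a finite repository $D$, an integer budget $B$, and a radius $h>0$. A *selection rule* returns a distribution $p_D$ on $D$, from which the training examples are sampled. Except when discussing TSDS, we merge exact copies and treat $D$ as a set.

We measure lack of diversity by
$$\mathrm{peak}_t(p)=\max_{z\in D}\,p(\mathrm{Ball}(z,t)).$$
Fix a slack $\eta\in(0,1]$ and put $\bar h=(1+\eta)h$. The benchmark for alignment is
$$\mathrm{OPT}=\min\{W(\mu_Q,p):\ p\text{ is a distribution on }D,\ \mathrm{peak}_{\bar h}(p)\le 1/B\}.$$
We call $D$ *feasible* if such a $p$ exists. The competitors include the uniform distribution on any $B$ candidates that are pairwise more than $2\bar h$ apart.

The *number of distinct examples* $n$ is the least number of balls of radius $h$, centered in $D$, that cover $D$. Feasibility implies $B\le n$. We put
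$$\Lambda=\ln(nM/B)+7.$$

A finite repository $D'$ is an *$\varepsilon$-variant* of $D$ if every point of either set is within distance $\varepsilon$ of the other set. There is no bound on $|D'|$, and $D'$ need not contain the original examples. A robust rule keeps the drift between $p_D$ and $p_{D'}$ small for every $\varepsilon$-variant.

### 2.3 Framework Overview

The method has three steps.

1. (*Counting*) A packing problem measures how much distinct content a weighted region contains.
2. (*Probability Assignment*) The queries bid for candidates until each obtains the same amount of distinct content.
3. (*Averaging*) The resulting distributions are averaged over radii between $h$ and $\bar h$.

## 3 Data Selection and Packing

This section develops the three steps. All proofs are in Appendix A.

### 3.1 Optimization Problem

A *packing at radius $t$* assigns a count to each candidate so that no ball counts more than once:
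$$\mathcal P_t(D)=\{w\in\mathbb R_{\ge0}^D:\ w(\mathrm{Ball}(z,t))\le1\ \text{for all }z\in D\}.$$
For a function $a\ge0$, define
$$\Phi^D_t(a)=\max_{w\in\mathcal P_t(D)}\langle a,w\rangle .$$
This value is nondecreasing and positively homogeneous in $a$, and nonincreasing in $t$. For $t\ge h$, every packing has total mass at most $n$.

The maximizer need not be unique. However, all near-maximizers describe almost the same content.

**Lemma 3.1 (Exchange).** *Let $a\ge0$ and $w,w'\in\mathcal P_t(D)$. There is a measure on pairs at distance at most $2t$ whose marginals are at most $aw$ and $aw'$, and whose mass is at least*
$$\langle a,w\rangle+\langle a,w'\rangle-\Phi^D_t(a).$$

### 3.2 Equilibrium Solution

One could compute a single packing and then transport the queries onto it. The obstacle is that Lemma 3.1 determines the packing only up to movements of order $h$. These movements change the transport costs by an amount that does not vanish with $\varepsilon$. We avoid this by letting the queries interact only through the *values* of packing problems.

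Fix a temperature $T\ge h/\eta$. Given bids $\lambda\in\mathbb R_{>0}^M$, define on $Z$
$$K_i(x)=e^{-f(q_i,x)/T},\qquad \pi^\lambda(x)=1+\sum_{j=1}^M\lambda_jK_j(x),\qquad s_i^\lambda(x)=\frac{\lambda_iK_i(x)}{\pi^\lambda(x)}.$$
We call $s_i^\lambda(x)$ the *share* of query $i$ in $x$. The shares sum to $1-1/\pi^\lambda(x)$. The function $\ln\pi^\lambda$ is $(1/T)$-Lipschitz, so $\ln s_i^\lambda$ is $(2/T)$-Lipschitz.

At radius $t$, each query demands the amount
$$b(t)=\frac{B}{(1+\eta)M}\,e^{(t-\bar h)/T}.$$
We seek bids that satisfy
$$\Phi^D_t(s_i^\lambda)=b(t)\qquad\text{for all }i. \tag{E}$$

**Lemma 3.2 (Equilibrium).** *Let $D$ be feasible and $t\in[h,\bar h]$. Then (E) has a solution $\lambda(t)$. If $\lambda$ satisfies (E) with $\le$ for all $i$, then $\lambda\le\lambda(t)$. If it satisfies (E) with $\ge$ for all $i$, then $\lambda\ge\lambda(t)$. In particular, $\lambda(t)$ is unique and nondecreasing in $t$.*

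The next lemma shows that approximate equilibria are well aligned, and that the bids have a small range on average.

**Lemma 3.3 (Alignment and range).** *Let $D$ be feasible.*

*(a) Let $t\in[h,\bar h]$, and suppose that $v_i=\Phi_t^D(s_i^\lambda)$ lies in $[b(h),b(\bar h)]$ for every $i$. Let $w_i$ be packings attaining these values, and put $p=\frac1M\sum_i s_i^\lambda w_i/v_i$. Then $W(\mu_Q,p)\le\mathrm{OPT}+T\Lambda$.*

*(b) We have $\lambda_i(h)\ge b(h)/n$ for every $i$, and*
$$\frac1M\sum_{i=1}^M\ln\frac{\lambda_i(\bar h)}{b(h)/n}\le\frac2\eta\Big(\Lambda+\frac{\mathrm{OPT}}T\Big).$$

### 3.3 Addressing Near-Duplicates via Averaging over the Radius

The exponential factor in $b(t)$ is chosen so that passing to an $\varepsilon$-variant has no more effect on the bids than changing the radius by $3\varepsilon$.

**Lemma 3.4 (Comparison).** *Let $D$ be feasible, let $D'$ be an $\varepsilon$-variant, and let $[t-3\varepsilon,t+3\varepsilon]\subseteq[h,\bar h]$. Let $\lambda(\cdot)$ be the equilibrium bids of $D$.*

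*(a) If $\Phi_t^{D'}(s_i^\lambda)\le b(t)$ for all $i$, then $\lambda\le\lambda(t+3\varepsilon)$.*

*(b) If $\Phi_t^{D'}(s_i^\lambda)\ge b(t-\varepsilon)$ for all $i$, then $\lambda\ge\lambda(t-3\varepsilon)$.*

The equilibrium bids can jump at particular radii. Since they are monotone and have a small range, they change little near a typical radius. This is the reason for averaging.

## 4 Probability Assignment Algorithm for Robust Data Selection

Algorithm 1 approximates the equilibrium at $J\ge3$ radii with spacing $\zeta=\eta h/(3J)$.

> **Algorithm 1: Packing-Sinkhorn.**
>
> **Input:** queries, repository $D$, parameters $B,h,\eta,T,J$. **Output:** a distribution $p_D$.
>
> For each $l=1,\dots,J$:
>
> 1. Set $t\gets h+\eta h/3+l\zeta$, and $\lambda_i\gets b(t)/\Phi^D_t(K_i)$ for all $i$.
> 2. For all $i$, compute $v_i=\Phi_t^D(s_i^\lambda)$ and any packing $w_i$ attaining it.
> 3. If $\min_i v_i<b(t-\zeta)$, set $\lambda_i\gets\lambda_i\,b(t)/v_i$ for all $i$ and return to step 2.
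> 4. Set $p_{l,i}\gets s_i^\lambda w_i/v_i$ for all $i$.
>
> Return $p_D=\frac1{JM}\sum_{l,i}p_{l,i}$.

The following is our main theorem.

**Theorem 4.1.** *Let $D$ be a feasible repository in any metric space, and let $T\ge h/\eta$. However ties are broken, Algorithm 1 has the following properties.*

1. *(Alignment) $W(\mu_Q,p_D)\le\mathrm{OPT}+T\Lambda$.*
2. *(Diversity) $\mathrm{peak}_h(p_D)\le e^{4\eta}/B$.*
3. *(Robustness) For every $\varepsilon\in[\zeta,\eta h/9]$ and every $\varepsilon$-variant $D'$, the algorithm terminates on $D'$, its output satisfies property 2, and*
$$\mathrm{drift}_{4h}(p_D,p_{D'})\le\frac{62\,\varepsilon}{\eta^2h}\Big(\Lambda+\frac{\mathrm{OPT}}T\Big).$$
4. *(Computation) On $D$, step 2 is executed at most $1+2M(\mathrm{OPT}+T\Lambda)/(\eta\zeta)$ times per radius.*

The quantities $\Lambda$ and $\mathrm{OPT}$ refer to $D$, so the adversary cannot increase them. The algorithm does not need to know $\varepsilon$.

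Each execution of step 2 solves $M$ linear programs, each with $|D|$ variables and $|D|$ packing constraints. These programs split over the components of the graph that joins candidates within distance $t$. If that graph has no edges, $\Phi_t^D$ is an ordinary sum and step 3 is a matrix scaling update.

Together with the lower bound in Section 5, the theorem determines the optimal robustness.

**Corollary 4.2.** *Fix $\eta$. Let $n$ be sufficiently large, $M\le B\le n^{0.99}$, and $R\ge\eta^{-2}h\ln n$. Consider all metric spaces and all feasible repositories with at most $n$ distinct examples and $\mathrm{OPT}\le R$. The smallest worst-case drift at resolution $4h$ that a selection rule can guarantee against $\varepsilon$-variants is*
$$\Theta\Big(\min\Big\{1,\frac{\varepsilon\ln n}{h}\Big\}\Big),$$
*with constants depending only on $\eta$. This order is attained by a rule that also satisfies $W(\mu_Q,p_D)\le\mathrm{OPT}+2\eta R$ and $\mathrm{peak}_h(p_D)\le e^{4\eta}/B$.*

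In this range, alignment and diversity therefore cost only a constant factor in robustness.

## 5 Lower Bounds

We compare Algorithm 1 with arbitrary selection rules and then with two existing approaches.

### 5.1 Arbitrary Selection Rules

The first bound assumes nothing about the rule.

**Theorem 5.1.** *Let $k\ge1$ be an integer, let $\varepsilon,r>0$, and let $R>\max\{r,2h\}$. There is a metric space with the following property. For every selection rule, there are feasible $\varepsilon$-variants $D,D'$, each with at most $2^{k+1}B$ points and $\mathrm{OPT}=R$, such that*
$$\mathrm{drift}_r(p_D,p_{D'})\ge\tfrac1{12}\min\{1,k\varepsilon/r\}.$$
*If $r\le h/4$, both repositories have exactly $B$ distinct examples.*

Taking $r=4h$ gives the rate in Corollary 4.2. Taking $r=h/4$ and $k$ large gives drift at least $1/12$ with $n=B$, for every $\varepsilon>0$. So a guarantee that ignores the number of near-duplicates must allow movements of order $h$.

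Allowing longer movements does not remove the logarithm for a diverse rule, even with Euclidean embeddings.

**Theorem 5.2.** *Let $k\ge1$ be an integer, $C\ge1$, and $B\ge8C4^k$. In a Euclidean space of sufficiently large dimension, consider any rule with $\mathrm{peak}_h(p_D)\le C/B$ on all feasible repositories. For all $\varepsilon,r>0$, there are feasible $\varepsilon$-variants $D,D'$, each with at most $3\cdot4^kB$ points, such that*
$$\mathrm{drift}_r(p_D,p_{D'})\ge\tfrac1{16}\min\{1,k\varepsilon/h\}.$$

### 5.2 Existing Approaches

TSDS gives candidate $x$ the density
$$\rho_x=\sum_{y\in D}\max\{0,\,1-f(x,y)^2/h^2\},$$
counting copies separately. For one query, it minimizes the transport cost plus a positive multiple of a nonnegative regularizer, which vanishes exactly when $p(x)\propto1/\rho_x$ [1, Section 3.3].

A *ranking rule* draws a random total order on $Z$ and returns the first element of $D$. The order may depend on the queries but not on $D$. This models a single draw by a fixed per-example score, perturbed by arbitrary noise or hashing.

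**Proposition 5.3.** *Fix any resolution $r>0$.*

*(a) Adding exact copies of one candidate can give the minimizer of the TSDS objective a drift arbitrarily close to $1$.*

*(b) For every $\varepsilon>0$, there is a finite Euclidean metric space in which every ranking rule has drift at least $0.49$ between some repository with at most two points and one of its $\varepsilon$-variants.*

## 6 Related Works

**Task-Specific Data Selection.** DSIR [2] uses importance resampling, and LESS [3] ranks candidates by gradient similarity. TSDS [1] is the source of our problem, including the combination of transport, diversity and discounted duplicates. Later work studies targeted selection through Wasserstein bounds [4] and semi-relaxed transport [5]. We know of no result in this line that bounds the effect of arbitrarily many near-duplicates.

**Deduplication and Clone-Robust Weights.** Deduplication [6, 7] keeps representatives of similar examples. Chen and Zhang [8] sample distinct elements from streams with near-duplicates. Procaccia et al. [9] use Voronoi weights to make preference learning robust to approximate clones. The works closest to our robustness requirement are those of Berriaud and Wattenhofer [10] for Euclidean spaces and Berriaud et al. [11] for arbitrary metric spaces. They construct weights that satisfy symmetry, continuity and locality axioms, without a target distribution or a budget.

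**Stability.** Chazal et al. [12] prove that projecting a regular Euclidean distribution onto a compact set is $1/2$-Hölder in the Hausdorff distance, with a constant depending on the dimension. This corresponds to nearest-neighbor selection without diversity. Epasto et al. [13] give trade-offs between accuracy and smoothness for soft-max functions on a fixed list of alternatives. The logarithm in Theorem 5.2 is of the same kind as theirs.

**Techniques.** Lemma 3.1 is a weighted, fractional form of the classical argument that matches extremal nets by the marriage theorem to construct Haar measure [14]. Averaging over a radius to control logarithmic growth is the idea behind region growing [15], and averages over radii also appear in [10]. Our iteration is modeled on Sinkhorn scaling [16] and logit share inversion [17]. The proof of Lemma 3.2 follows the standard argument for monotone, subhomogeneous maps [18]. The new step is to run this iteration on packing values, which makes the bids comparable across all variants of a repository.

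## 7 Conclusion

We gave a selection algorithm that is nearly optimally aligned, diverse, and optimally robust to near-duplicates in general metric spaces. The results are theoretical, and we have not evaluated the algorithm on finetuning benchmarks. It solves many linear programs and is more expensive than nearest-neighbor selection. We do not know whether the additive alignment loss, which is at least of order $h\Lambda$ in our bound, is necessary. The optimal dependence on $\eta$ and on $\mathrm{OPT}/T$ is also open.

## References

[1] Z. Liu, A. Karbasi, T. Rekatsinas. TSDS: Data selection for task-specific model finetuning. NeurIPS, 2024.

[2] S. M. Xie, S. Santurkar, T. Ma, P. Liang. Data selection for language models via importance resampling. NeurIPS, 2023.

[3] M. Xia, S. Malladi, S. Gururangan, S. Arora, D. Chen. LESS: Selecting influential data for targeted instruction tuning. ICML, 2024.

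[4] N. V. Nayak, P. Rodriguez-Diaz, N. Hulkund, S. Beery, D. Alvarez-Melis. A critical look at targeted instruction selection: Disentangling what matters (and what doesn't). arXiv:2602.14696.

[5] SROT: Semi-relaxed optimal transport for targeted instruction data selection. arXiv:2612.18543.

[6] K. Lee et al. Deduplicating training data makes language models better. ACL, 2022.

[7] A. Abbas et al. SemDeDup: Data-efficient learning at web-scale through semantic deduplication. arXiv:2303.09540.

[8] J. Chen, Q. Zhang. Distinct sampling on streaming data with near-duplicates. PODS, 2018.

[9] A. D. Procaccia, B. Schiffer, S. Zhang. Clone-robust AI alignment. ICML, 2025.

[10] D. Berriaud, R. Wattenhofer. Clone-robust weights in metric spaces: Handling redundancy bias in benchmark aggregation. AAMAS, 2026. arXiv:2502.03576.

[11] D. Berriaud, S. Wangsutthitham, R. Wattenhofer. Breaking the illusion of artificial consensus: Clone-robust weighting in arbitrary metric spaces. arXiv:2602.24024.

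[12] F. Chazal, D. Cohen-Steiner, Q. Mérigot. Boundary measures for geometric inference. Foundations of Computational Mathematics, 2010.

[13] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS, 2020.

[14] V. D. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*, Chapter 1. Springer, 1986.

[15] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. Journal of the ACM, 1999.

[16] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NeurIPS, 2013.

[17] S. Berry, J. Levinsohn, A. Pakes. Automobile prices in market equilibrium. Econometrica, 1995.

[18] R. D. Yates. A framework for uplink power control in cellular radio systems. IEEE Journal on Selected Areas in Communications, 1995.

[19] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, 1963.

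[20] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.

## A Proofs

### A.1 Proof of Lemma 3.1

Form a bipartite graph on two copies of $D$, joining points at distance at most $2t$. Give the left vertices capacities $aw$ and the right vertices capacities $aw'$. By the max-flow min-cut theorem, the largest mass of a measure with the required properties equals the minimum capacity of a vertex cover.

Let $U$ and $U'$ be the left and right vertices outside a minimum cover. Every point of $U$ is more than $2t$ from every point of $U'$. Hence no ball of radius $t$ meets both sets, and
$$w''=w\mathbf 1_U+w'\mathbf 1_{U'}$$
is a packing. The capacity of the cover is $\langle a,w\rangle+\langle a,w'\rangle-\langle a,w''\rangle$, and $\langle a,w''\rangle\le\Phi_t^D(a)$. ∎

### A.2 Proof of Lemma 3.2

Let $p^*$ attain $\mathrm{OPT}$ and put $w^*=Bp^*$. Then $w^*\in\mathcal P_t(D)$ for all $t\le\bar h$.

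*Existence.* For $\lambda\ge0$, define
$$F_i(\lambda)=\frac{b(t)}{\Phi_t^D(K_i/\pi^\lambda)}.$$
The map $F$ is continuous, positive and nondecreasing. Its iterates from $0$ are therefore nondecreasing, and each satisfies $\lambda\le F(\lambda)$. Equivalently, each iterate satisfies
$$\Phi_t^D(s_i^\lambda)\le b(t)\qquad\text{for all }i. \tag{1}$$
Testing (1) with $w^*$ and summing over $i$ gives
$$B\,\langle1-1/\pi^\lambda,p^*\rangle\le Mb(t)\le\frac B{1+\eta}.$$
So some $x\in D$ has $\pi^\lambda(x)\le(1+\eta)/\eta$. Each $K_i$ has a positive minimum on the finite set $D$, so the iterates are bounded. Their limit is a fixed point of $F$ and solves (E).

*Comparison.* Suppose that $\lambda$ satisfies (E) with $\le$ and that $\lambda'$ satisfies it with $\ge$. Suppose also that $c=\max_j\lambda_j/\lambda_j'>1$, with the maximum attained at $i$. Then $\pi^\lambda<c\,\pi^{\lambda'}$ everywhere, so $s_i^\lambda>s_i^{\lambda'}$ everywhere. This gives
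$$\Phi_t^D(s_i^\lambda)>\Phi_t^D(s_i^{\lambda'})\ge b(t),$$
a contradiction. Thus $\lambda\le\lambda'$, which proves both comparison claims.

Finally, if $t\le t'$, then $\Phi_{t'}^D(s_i^{\lambda(t)})\le b(t)\le b(t')$. Hence $\lambda(t)\le\lambda(t')$. ∎

### A.3 Proof of Lemma 3.3

Keep $p^*$ and $w^*$ from the previous proof. Write
$$s_i=s_i^\lambda,\qquad p_i=s_iw_i/v_i,\qquad \phi=\ln\pi^\lambda\ge0,\qquad L=\frac1M\sum_i\ln\lambda_i.$$
We make three estimates. The first two use the identity
$$f(q_i,x)/T=\ln\lambda_i-\phi(x)+\ln\frac1{s_i(x)}. \tag{2}$$

First, integrate (2) against an optimal coupling of $\mu_Q$ and $p^*$. Since $s_i\le1$,
$$L\le\mathrm{OPT}/T+\langle\phi,p^*\rangle. \tag{3}$$

Second, integrate (2) against the coupling that sends $q_i$ to $p_i$. Jensen's inequality gives
$$\langle\ln(1/s_i),p_i\rangle\le\ln\frac{w_i(D)}{v_i}\le\ln\frac n{b(h)}.$$
Therefore
$$W(\mu_Q,p)/T\le L-\langle\phi,p\rangle+\ln\frac n{b(h)}. \tag{4}$$

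Third, apply Lemma 3.1 with $a=s_i$ to $w_i$ and $w^*$. Since $w_i$ is optimal, all of $s_iw^*$ is matched to part of $s_iw_i$ within distance $2t$. The function $\phi$ is nonnegative and $(1/T)$-Lipschitz, so
$$\langle\phi,s_iw_i\rangle\ge\langle\phi,s_iw^*\rangle-\frac{2t}T\langle s_i,w^*\rangle.$$
Divide by $v_i$ and use $\langle s_i,w^*\rangle\le v_i\le B/((1+\eta)M)$. Then average over $i$, using $\sum_is_i=1-e^{-\phi}$ and $\phi e^{-\phi}\le1/e$. We obtain
$$\langle\phi,p\rangle\ge(1+\eta)\langle\phi(1-e^{-\phi}),p^*\rangle-\frac{2t}T\ge(1+\eta)\langle\phi,p^*\rangle-\frac2e-\frac{2t}T. \tag{5}$$

Since $T\ge h/\eta$ and $\eta\le1$, we have $2t/T\le4$ and $\ln(n/b(h))\le\ln(nM/B)+\ln2+1$. Combining (3), (4) and (5) now gives
$$W(\mu_Q,p)/T+\eta\langle\phi,p^*\rangle\le\mathrm{OPT}/T+\Lambda. \tag{6}$$
This proves (a).

For (b), the inequality $s_i^\lambda\le\lambda_i$ and (E) give $b(h)\le n\lambda_i(h)$. Next take $t=\bar h$ and $\lambda=\lambda(\bar h)$. By (6), $\langle\phi,p^*\rangle\le(\mathrm{OPT}/T+\Lambda)/\eta$. Together with (3) and $\ln(n/b(h))\le\Lambda$, this yields
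$$L+\ln\frac n{b(h)}\le\Big(1+\frac1\eta\Big)\Big(\Lambda+\frac{\mathrm{OPT}}T\Big)\le\frac2\eta\Big(\Lambda+\frac{\mathrm{OPT}}T\Big).\qquad∎$$

### A.4 Proof of Lemma 3.4

Choose $\sigma:D'\to D$ with $f(x,\sigma x)\le\varepsilon$. For $z\in D$, choose $z'\in D'$ with $f(z,z')\le\varepsilon$. If $f(\sigma x,z)\le t-2\varepsilon$, then $f(x,z')\le t$. Hence
$$w\in\mathcal P_t(D')\quad\Longrightarrow\quad\sigma_\#w\in\mathcal P_{t-2\varepsilon}(D). \tag{7}$$
The same argument applies with the repositories exchanged. Since $\ln s_i^\lambda$ is $(2/T)$-Lipschitz,
$$e^{-2\varepsilon/T}\,\Phi^D_{t+2\varepsilon}(s_i^\lambda)\le\Phi_t^{D'}(s_i^\lambda)\le e^{2\varepsilon/T}\,\Phi^D_{t-2\varepsilon}(s_i^\lambda).$$
In case (a), it follows that
$$\Phi^D_{t+2\varepsilon}(s_i^\lambda)\le e^{2\varepsilon/T}b(t)=b(t+2\varepsilon).$$
In case (b), it follows that
$$\Phi^D_{t-3\varepsilon}(s_i^\lambda)\ge\Phi^D_{t-2\varepsilon}(s_i^\lambda)\ge e^{-2\varepsilon/T}b(t-\varepsilon)=b(t-3\varepsilon).$$
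Lemma 3.2 gives both conclusions. ∎

### A.5 Proof of Theorem 4.1

Fix $\varepsilon\in[\zeta,\eta h/9]$. Every radius $t$ used by the algorithm satisfies $[t-3\varepsilon,t+3\varepsilon]\subseteq[h,\bar h]$.

*Termination and computation.* The bids computed by the algorithm are the iterates of the map $F$ from A.2, formed with the input repository. They are nondecreasing and satisfy (1). These two facts do not use feasibility. On $D$ or on any $\varepsilon$-variant, Lemma 3.4(a) therefore bounds the bids by $\lambda(\bar h)$.

Every return to step 2 multiplies some bid by more than $e^{\zeta/T}$, so the algorithm terminates. On $D$, the initial bids are at least $b(h)/n$. By Lemma 3.3(b), the number of returns is at most
$$\frac T\zeta\cdot\frac{2M}\eta\Big(\Lambda+\frac{\mathrm{OPT}}T\Big).$$
This proves property 4. At termination, on either repository,
$$b(h)\le b(t-\varepsilon)\le b(t-\zeta)\le v_i\le b(t). \tag{8}$$

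*Alignment.* Property 1 follows from (8), Lemma 3.3(a) and the convexity of $W$.

*Diversity.* Let $z$ be a candidate of the input repository. On $\mathrm{Ball}(z,h)$, we have $s_i^\lambda\le e^{2h/T}s_i^\lambda(z)$, and $w_i$ has mass at most $1$. For each $l$,
$$\frac1M\sum_ip_{l,i}(\mathrm{Ball}(z,h))\le\frac{e^{2h/T}\sum_is_i^\lambda(z)}{Mb(h)}\le\frac{(1+\eta)e^{(2+\eta)h/T}}B\le\frac{e^{4\eta}}B.$$
Averaging over $l$ proves property 2 for both repositories.

*Robustness at one radius.* Fix $l$ and $i$. Let $t$ be the corresponding radius, put $t^\pm=t\pm3\varepsilon$, and define
$$a=\frac{K_i}{\pi^{\lambda(t^-)}},\qquad c=\frac{b(t^-)}{\lambda_i(t^+)},\qquad\Delta_{l,i}=\ln\frac{\lambda_i(t^+)}{\lambda_i(t^-)}.$$
These quantities are defined from $D$ alone. By (E),
$$\Phi^D_{t^-}(a)=c\,e^{\Delta_{l,i}}. \tag{9}$$

Let $\lambda',w_i',v_i',p'_{l,i}$ be the final values in the run on $D'$. By (8) and Lemma 3.4,
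$$\lambda(t^-)\le\lambda'\le\lambda(t^+).$$
Let $\sigma$ be as in A.4. Since $\ln a$ is $(2/T)$-Lipschitz, every $x\in D'$ satisfies
$$p'_{l,i}(x)=\frac{\lambda_i'K_i(x)w_i'(x)}{\pi^{\lambda'}(x)\,v_i'}\le\frac{\lambda_i(t^+)\,a(x)\,w_i'(x)}{b(t-\varepsilon)}\le\frac{a(\sigma x)\,w_i'(x)}c.$$
Thus $c\,\sigma_\#p'_{l,i}\le a\,\sigma_\#w_i'$. By (7), $\sigma_\#w_i'\in\mathcal P_{t^-}(D)$. Any nonnegative vector below a packing is a packing, so
$$c\,\sigma_\#p'_{l,i}=au'\qquad\text{for some }u'\in\mathcal P_{t^-}(D).$$
The same reasoning, applied to the run on $D$ with $\sigma$ the identity, gives $c\,p_{l,i}=au$ for some $u\in\mathcal P_{t^-}(D)$.

Apply Lemma 3.1 to $u$ and $u'$, and divide by $c$. By (9), mass at least $2-e^{\Delta_{l,i}}$ of $p_{l,i}$ and $\sigma_\#p'_{l,i}$ can be matched within distance $2t^-$. Couple the remaining mass arbitrarily. Lifting this coupling through $\sigma$ adds at most $\varepsilon$ to each distance, and $2t^-+\varepsilon\le4h$. Hence
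$$\mathrm{drift}_{4h}(p_{l,i},p'_{l,i})\le\min\{1,e^{\Delta_{l,i}}-1\}\le\frac{\Delta_{l,i}}{\ln2}. \tag{10}$$

*Averaging over the radii.* The intervals $[t^-,t^+]$ have length $6\varepsilon$ and spacing $\zeta$. Each real number lies in at most $6\varepsilon/\zeta+1\le7\varepsilon/\zeta$ of them. Since $\ln\lambda_i(\cdot)$ is nondecreasing and $J\zeta=\eta h/3$,
$$\frac1J\sum_l\Delta_{l,i}\le\frac{21\varepsilon}{\eta h}\ln\frac{\lambda_i(\bar h)}{\lambda_i(h)}.$$
Average (10) over $l$ and $i$, and use the convexity of the drift and Lemma 3.3(b). Since $42/\ln2<62$, property 3 follows. ∎

### A.6 Proof of Theorem 5.1

Finite connected $3$-regular graphs of arbitrarily large girth exist [19]. Take one with girth greater than $10k$, and regard its edges as intervals of length $\ell=2r/k$. Our space consists of $B$ copies of this metric graph and one additional point, at which all queries lie. Distances within a copy are truncated at $R$. All other nonzero distances equal $R$.

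For a point $o$ of the graph, let $D_o$ contain, in every copy, the points at untruncated distance $k\ell$ from $o$. By the choice of girth, all graph distances used below can be computed as in a tree. Each copy contributes at most $2^{k+1}$ points. Choosing one point per copy shows that $D_o$ is feasible, with $\mathrm{OPT}=R$. Within a copy, $D_o$ has diameter at most $4r$, which proves the last claim of the theorem.

Moving $o$ by at most $\varepsilon$ along an edge produces an $\varepsilon$-variant. Indeed, the geodesic from the new center to an old point can be shortened or extended by at most $\varepsilon$ to have length $k\ell$, and conversely.

For $o$ on an edge $uv$, let $m_{uv}(o)$ be the probability that $p_{D_o}$ gives, over all copies, to the points whose untruncated distance to $v$ is smaller than to $u$. At a vertex $u$, the three values $m_{uv}(u)$ sum to $1$. Also, $m_{uv}(v)=1-m_{vu}(v)$. The average of $m_{uv}(v)-m_{uv}(u)$ over directed edges is therefore $1/3$. Fix an edge on which this difference is at least $1/3$.

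As $o$ ranges over this edge, the points on the side of $u$ are at distance at least $\min\{(2k-1)\ell,R\}>r$ from the points on the side of $v$. So the drift between two of these selections is at least the difference of their values of $m_{uv}$. Divide the edge into $\lceil\ell/\varepsilon\rceil$ equal steps. Some step has drift at least
$$\frac1{3\lceil2r/(k\varepsilon)\rceil}\ge\frac1{12}\min\{1,k\varepsilon/r\}.\qquad∎$$

### A.7 Proof of Corollary 4.2

For the lower bound, apply Theorem 5.1 with $r=4h$ and $k=\lfloor\log_2(n/B)\rfloor-1=\Omega(\ln n)$.

For the upper bound, run Algorithm 1 with $T=\eta R/\ln n\ge h/\eta$, and with $J$ large enough that $\zeta\le\varepsilon$. Define the rule arbitrarily on inputs where the algorithm does not terminate. Since $M\le B$, we have $\Lambda\le2\ln n$ for large $n$. Theorem 4.1 gives the stated alignment and diversity. For $\varepsilon\le\eta h/9$, it also bounds the drift by $186\,\varepsilon\ln n/(\eta^3h)$. For larger $\varepsilon$, this bound exceeds $1$ and holds trivially. ∎

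### A.8 Proof of Theorem 5.2

Let $m=\sum_{l=0}^k2\cdot4^l\le3\cdot4^k$, and fix $R>\max\{r,2h\}$. Take orthonormal vectors $u_a$ and $v_{a,j}$, for $1\le a\le m$ and $1\le j\le B$. Cluster $a$ with *spread* $\theta$ is
$$\{Ru_a+\theta v_{a,j}:1\le j\le B\}.$$
A repository is specified by one spread for each cluster. Different clusters are more than $\max\{r,2h\}$ apart, whatever their spreads. The repository is feasible whenever some cluster has spread $2h$.

Create $2\cdot4^l$ slots at each level $l=0,\dots,k$. Assign the clusters to the slots by a uniformly random bijection, and give clusters at level $l$ the spread $2h(1-l/k)$. Let $\mu_l$ be the expected probability that the rule gives to level $l$. The repository depends only on the levels of the clusters, so each slot at level $l$ has expected probability $\mu_l/(2\cdot4^l)$. Clusters at level $k$ are single points, so
$$\mu_k\le2\cdot4^kC/B\le1/4.$$

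For every $l<k$, pair $4^l$ slots at level $l$ with $4^l$ slots at level $l+1$, using no slot twice. There are enough slots because $4^l+4^{l-1}\le2\cdot4^l$. Exchange the clusters in each pair. The new assignment is again uniformly random.

Let $A$ be the set of clusters whose level increases. Its expected probability is $\frac12\sum_{l<k}\mu_l\ge3/8$ before the exchange, and $\frac18\sum_{l\ge1}\mu_l\le1/8$ afterwards. So for some assignment, the probability of $A$ falls by at least $1/4$.

Interpolate the spreads linearly between these two repositories. Each point travels at most $2h/k$. One cluster at level $0$ stays fixed, so every intermediate repository is feasible. Among $\lceil2h/(k\varepsilon)\rceil$ equal steps, some step changes the probability of $A$ by at least
$$\frac1{4\lceil2h/(k\varepsilon)\rceil}\ge\frac1{16}\min\{1,k\varepsilon/h\}.$$
Since different clusters are more than $r$ apart, this change is a lower bound on the drift. ∎

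### A.9 Proof of Proposition 5.3

(a) Take $B$ isolated candidates and a star with $B^2$ leaves. The leaves are at distance $0.9h$ from the center and $1.8h$ from one another. Let all other distances, including those to the single query, equal some $R>\max\{r,2h\}$. The transport cost is constant, so the TSDS objective is minimized by $p(x)\propto1/\rho_x$.

If the center occurs $m$ times, the isolated candidates have total weight $B$, and the star has total weight
$$\frac{B^2}{1+0.19m}+\frac m{m+0.19B^2}.$$
The probability of the star is $1-O(1/B)$ for $m=1$, and it tends to $1/(B+1)$ as $m\to\infty$. Letting $B$ grow proves the claim.

(b) We may assume $\varepsilon\le r/4$. Let $Z=\{0,1\}^m$ with $f(x,y)=2r\|x-y\|_2/\sqrt m$. Choose $x,y$ independently and uniformly, and put
$$D=\{x,y\},\qquad D'=D\cup\mathrm{Ball}(x,\varepsilon).$$
By symmetry, $\mathbb E\,p_D(y)\ge1/2$.

Fix an order and a number $\gamma>0$. With probability at least $1-\gamma-2^{-m}$, the set $A_y$ of points preceding $y$ has uniform measure at least $\gamma$. The bounded differences inequality [20] states that a function which is $1$-Lipschitz in Hamming distance deviates from its mean by at least $s$, in a given direction, with probability at most $e^{-2s^2/m}$. Apply it to the Hamming distance from $x$ to $A_y$. The lower tail shows that the mean is at most $\sqrt{m\ln(1/\gamma)/2}$. The upper tail then shows that $f(x,A_y)\le\varepsilon$ with probability $1-o(1)$ as $m\to\infty$.

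When $f(x,A_y)\le\varepsilon$, the point $y$ is not the first element of $D'$. Since $\gamma$ is arbitrary, $\mathbb E\,p_{D'}(y)=o(1)$, uniformly over ranking rules.

Finally, $f(x,y)\to\sqrt2\,r>r+\varepsilon$ in probability. Whenever $f(x,y)>r+\varepsilon$, the drift is at least $p_D(y)-p_{D'}(y)$. The expected drift is therefore at least $1/2-o(1)$, which exceeds $0.49$ for large $m$. ∎
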